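# A Counting Proof of the Uniform-in-Neighbors Rate for the Functional k-N-N Local Linear Conditional Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note concerns the estimation of the conditional density of a real response given a functional covariate. Almanjahie, Kaid, Laksaci and Rachdi stated a convergence rate for the k-nearest neighbors (k-N-N) local linear estimator that is uniform in the numbers of neighbors. We give a short, self-contained proof of this rate for independent, identically distributed data, a Hölder conditional density and a $C^1$ probability kernel, under their small-ball condition and growth conditions on the numbers of neighbors. The only probabilistic step is a union bound for binomial counts of rectangles, and their entropy and measurability assumptions are not needed. We make explicit one condition that their proof requires but their statement omits: intervals centered in the evaluation set must have response probability comparable to their length. Two examples show that the rate can fail without it.

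## 1. Introduction

Nearest-neighbor smoothing is popular in functional data analysis because its bandwidth follows the local concentration of the curves. The number of neighbors is usually chosen from the sample. A useful error bound must therefore be uniform in the number of neighbors (UNN). Theorem 1 of Almanjahie, Kaid, Laksaci and Rachdi [1] is such a bound for the local linear estimator of a conditional density. We prove it here by counting points in the plane.

### 1.1. Related Works

On the functional side, k-N-N smoothing was studied in [2]. The local linear method used here comes from [3] and was applied to conditional densities in [4]. UNN rates were obtained in [5] for local constant estimators and in [6] for local linear regression. They belong to the line of uniform-in-bandwidth results developed by Einmahl and Mason [7]. The argument in [1] follows this line and is the only previous proof of their theorem that we know.

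On the probabilistic side, the tools we use are classical. Integration by parts was used to reduce kernel estimators to empirical distribution functions in [8], and to their local increments in [9]. Ferraty, Mas and Vieu [10] applied it to the distance from a fixed curve to compute limiting kernel moments. The square-root form of the binomial tail bound is due to Okamoto [11]. Our Lemma 1 is, up to constants, a case of the Vapnik–Chervonenkis relative deviation inequalities (see [12,13]); we prove it directly with the quantile grid from the Glivenko–Cantelli theorem. Counts of balls are used to control nearest-neighbor radii in, for example, [14,15].

The closest work in spirit is that of Portier [13]. Using symmetrization and shatter coefficients of subgraphs, he controls an ordinary kernel density estimator at all points and all bandwidths on one event, without chaining.

### 1.2. Contribution

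At a fixed curve $x$, the estimator depends on the data only through the planar points $(d(x,X_i),Y_i)$. Each kernel sum in it is an integral of counts of these points in rectangles. We show that all such counts are close to their means on a single event. The rest of the proof is deterministic, so random bandwidths can simply be substituted. No empirical process theorem and no intermediate result of [1] is used.

We obtain the rate of [1] with the same uniformity and mode of convergence, and in fact a bound in which each pair $(k,l)$ has its own rate. However, the printed statement in [1] is false without some condition on the marginal law of the response. We add the condition on which the original proof implicitly relies (Assumption 3). We also spell out the usual kernel conventions and a limit missing from the printed growth condition.

### 1.3. Organization

Section 2 defines the estimator and lists the assumptions. Section 3 states the theorem and deduces it from two lemmas. Section 4 compares the two proofs and examines Assumption 3, and Section 5 concludes. The lemmas are proved in Section 6.

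## 2. Methodology: Notation and Background

### 2.1. The Model and the Estimator

Let $(X_i,Y_i)$, $1\le i\le n$, with $n\ge2$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$ and a compact set $S\subset\mathbb R$. Put
$$
D_i=d(x,X_i),\qquad \zeta(r)=\mathbb P(D_1\le r),\qquad \zeta^{-1}(u)=\inf\{r\ge0:\zeta(r)\ge u\}.
$$
We suppose that $Y$ has a conditional density $f(\cdot|z)$ given $X=z$ and that, for some $L,r_0>0$ and $b_1,b_2\in(0,1]$,
$$
|f(y|z)-f(y'|x)|\le L\big(d(x,z)^{b_1}+|y-y'|^{b_2}\big)
\quad\text{for } d(x,z)\le r_0,\ y,y'\in\mathbb R. \tag{1}
$$
Taking $z=x$ and integrating over $y'\in[y,y+1]$ shows that $f(y|x)\le1+L$.

The kernel $K$ is a probability density that vanishes outside $[0,1/2]$ and is $C^1$ on that interval. Jumps at the endpoints are allowed. For bandwidths $h,g>0$, the local linear estimator is
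$$
\hat f_{h,g}(y)=\frac{\sum_{i,j}W_{ij}\,K\big((y-Y_j)/g\big)}{g\sum_{i,j}W_{ij}},
\qquad W_{ij}=D_i(D_i-D_j)K(D_i/h)K(D_j/h). \tag{2}
$$
Let $h_k$ be the $k$-th smallest of the $D_i$, and let $g_l(y)$ be the $l$-th smallest of the $|Y_i-y|$. The estimator of [1] is
$$
\tilde f_{k,l}(y|x)=\hat f_{h_k,\,g_l(y)}(y).
$$

A *rectangle* is a product of two intervals of any type, bounded or not. For a rectangle $R$, write
$$
N(R)=\#\{i:(D_i,Y_i)\in R\},\qquad \mu(R)=\mathbb E N(R).
$$
Finally, set
$$
\lambda=2+\sqrt{6\log n},\qquad f_g(y)=\int K(u)f(y-gu|x)\,du.
$$
The letter $C$ denotes constants that do not depend on $n,k,l,h,g,y$ or the sample.

### 2.2. Functional Framework and Assumptions

For $j=0,1,2$, let $\varphi_j(u)=u^jK(u)$, and define a finite signed measure on $[0,1/2]$ by
$$
\nu_j(ds)=\varphi_j(1/2)\,\delta_{1/2}(ds)-\varphi_j'(s)\,ds.
$$
The fundamental theorem of calculus gives
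$$
\varphi_j(u)=\int\mathbf 1\{0\le u\le s\}\,\nu_j(ds)\qquad\text{for all }u\in\mathbb R. \tag{3}
$$

**Assumption 1** (Small-Ball Condition). *We have $\zeta(r)>0$ for all $r>0$, and $\tau(s)=\lim_{r\to0}\zeta(sr)/\zeta(r)$ exists for every $s\in(0,1)$. The numbers $M_j=\int\tau\,d\nu_j$ satisfy $M_0>0$ and $M_2>0$.*

This is Assumption 1 of [1]. It implies
$$
\tau(s)=s^\gamma\ \text{ for some }\gamma\in(0,\infty),\qquad M_0M_2-M_1^2>0. \tag{4}
$$
Indeed, $\tau$ is nondecreasing and $\tau(st)=\tau(s)\tau(t)$. By Cauchy's functional equation, either $\tau\equiv0$ or $\tau(s)=s^\gamma$ with $\gamma\ge0$. The first case gives $M_0=0$, and $\gamma=0$ gives $M_2=\varphi_2(0)=0$. Thus $\gamma>0$. By (3) and Fubini's theorem,
$$
M_j=\int_0^{1/2}u^jK(u)\,\gamma u^{\gamma-1}\,du.
$$
These are moments of a nonzero positive measure without atoms, so the Cauchy–Schwarz inequality $M_1^2\le M_0M_2$ is strict.

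The conventions $\int K=1$ and $K\ge0$ are left tacit in [1]. The first is unavoidable, since doubling $K$ doubles (2). The second is needed only for the last inequality in (4). Our proof also covers signed kernels with $M_0M_2\ne M_1^2$, that is, with a nonzero limiting denominator.

**Assumption 2** (Condition on the Numbers of Neighbors). *The integers $1\le k_{1,n}\le k_{2,n}\le n$ and $1\le l_{1,n}\le l_{2,n}\le n$ satisfy*
$$
\frac{l_{2,n}}n\to0,\qquad \zeta^{-1}\Big(\frac{k_{2,n}}n\Big)\to0,\qquad \frac{n\log n}{k_{1,n}l_{1,n}}=O(1).
$$

Assumption 4 of [1] contains the first two conditions. It also displays the ratio
$$
\frac{n\log n}{l_{1,n}\min\{n\zeta^{-1}(k_{1,n}/n),\,k_{1,n}\}}
$$
without a limit of its own. We read that limit as zero, because an infinite limit would allow $k=1$, for which the estimator is $0/0$. Our third condition is weaker, and it holds whenever the rate claimed in [1] stays bounded.

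**Assumption 3** (Response Condition). *There are $c,r_1\in(0,1]$ such that*
$$
cr\le\mathbb P(|Y-y|\le r)\le r/c\qquad\text{for all }y\in S,\ 0<r\le r_1.
$$

This holds, for example, when $Y$ has a positive continuous density on a neighborhood of $S$. Its role in [1] is explained in Section 4.

## 3. Main Result and Proof

For the almost complete (a.co.) order, we write $Z_n=O_{a.co.}(a_n)$ if $\sum_n\mathbb P(|Z_n|>Ca_n)<\infty$ for some $C$.

**Theorem 1.** *In the setting of Section 2.1, let Assumptions 1–3 hold. For all large $n$, the following is true on an event of probability at least $1-8n^{-2}$. For all $k_{1,n}\le k\le k_{2,n}$, $l_{1,n}\le l\le l_{2,n}$ and $y\in S$, the estimator is well defined and*
$$
|\tilde f_{k,l}(y|x)-f(y|x)|\le C\left\{\zeta^{-1}\Big(\frac kn\Big)^{b_1}+\Big(\frac ln\Big)^{b_2}+\sqrt{\frac{n\log n}{kl}}\right\}. \tag{5}
$$
*In particular,*
$$
\begin{aligned}
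&\sup_{k_{1,n}\le k\le k_{2,n}}\ \sup_{l_{1,n}\le l\le l_{2,n}}\ \sup_{y\in S}|\tilde f_{k,l}(y|x)-f(y|x)|\\
&\qquad=O\left(\zeta^{-1}\Big(\frac{k_{2,n}}n\Big)^{b_1}\right)+O\left(\Big(\frac{l_{2,n}}n\Big)^{b_2}\right)+O_{a.co.}\left(\sqrt{\frac{n\log n}{l_{1,n}k_{1,n}}}\right).
\end{aligned}\tag{6}
$$

**Proof of Theorem 1.** We use the two lemmas stated below. Work on the event $E_n$ of Lemma 1, where $|\sqrt{N(R)}-\sqrt{\mu(R)}|\le\lambda$ for every rectangle $R$.

By (4), $\zeta(2r)/\zeta(r)\to2^\gamma>1$ as $r\to0$, which forces $\zeta(0)=0$. Hence $k_{2,n}/n\le\zeta(\zeta^{-1}(k_{2,n}/n))\to0$. Assumption 2 now gives $\lambda^2=o(k_{1,n})$ and $\lambda^2=o(l_{1,n})$. Everything below holds for large $n$, uniformly in $k$, $l$ and $y$.

*The covariate bandwidth.* Put $r=\zeta^{-1}(k/n)>0$. Since $n\zeta(r)\ge k$,
$$
\sqrt{N([0,2r]\times\mathbb R)}\ge\sqrt{(2^\gamma-o(1))k}-\lambda\ge\sqrt k.
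$$
Also, $N([0,h_k]\times\mathbb R)\ge k$ gives $\sqrt{n\zeta(h_k)}\ge\sqrt k-\lambda$. Therefore
$$
n\zeta(h_k)\ge k/4,\qquad 0<h_k\le2\zeta^{-1}(k/n). \tag{7}
$$
So Lemma 2 applies with $h=h_k$. By (1), $|f_g(y)-f(y|x)|\le Cg^{b_2}$. Thus, for all $g\in(0,1]$ and $y\in\mathbb R$,
$$
|\hat f_{h_k,g}(y)-f(y|x)|\le C\left\{\zeta^{-1}\Big(\frac kn\Big)^{b_1}+g^{b_2}+\sqrt{\frac{\log n}{kg}}+\frac{\log n}{kg}\right\}. \tag{8}
$$

*The response bandwidth.* Since $\lambda<\sqrt l/2$,
$$
\mu(R)\le l/4\ \Rightarrow\ N(R)<l,\qquad \mu(R)\ge4l\ \Rightarrow\ N(R)>l. \tag{9}
$$
Apply this to the strips $\mathbb R\times[y-\rho,y+\rho]$ with $\rho=cl/(4n)$ and $\rho=4l/(cn)$. Assumption 3 yields
$$
\frac{cl}{4n}<g_l(y)\le\frac{4l}{cn}\qquad\text{for }y\in S. \tag{10}
$$

Now take $g=g_l(y)$ in (8). The last term is bounded by Assumption 2, so it is at most a constant times its square root. This proves (5). Monotonicity and $\sum n^{-2}<\infty$ give (6). □

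**Lemma 1.** *For any law of $(D_1,Y_1)$, there is an event $E_n$ with $\mathbb P(E_n)\ge1-8n^{-2}$ on which every rectangle $R$ satisfies*
$$
\big|\sqrt{N(R)}-\sqrt{\mu(R)}\big|\le\lambda,
\quad\text{and hence}\quad
|N(R)-\mu(R)|\le2\lambda\sqrt{\mu(R)}+\lambda^2. \tag{11}
$$

**Lemma 2.** *In the setting of Section 2.1, let Assumption 1 hold. There are constants $h_0,C_0>0$ such that the following is true on $E_n$. If $0<h\le h_0$ and $v:=n\zeta(h)\ge C_0\lambda^2$, then for all $g\in(0,1]$ and $y\in\mathbb R$ the estimator (2) is well defined and*
$$
|\hat f_{h,g}(y)-f_g(y)|\le C\varepsilon,\qquad\text{where}\quad
\varepsilon=h^{b_1}+\frac{\lambda}{\sqrt{vg}}+\frac{\lambda^2}{vg}.
$$

## 4. Discussion of the Main Result and Its Hypotheses

Nothing in this section is needed for the proof of Theorem 1.

**Counting vs. empirical processes.** The table shows what replaces each step of the original argument.

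| Task | Proof in [1] | Present proof |
|---|---|---|
| Concentration | Maximal Bernstein inequality for empirical processes, with an entropy-based moment bound | Binomial tail and a union bound |
| Uniformity in the bandwidths | Two dyadic decompositions | The event $E_n$ |
| Uniformity in $y$ | Covering of $S$ and Lipschitz estimates | The same event |
| Location of the random bandwidths | Quoted from earlier work | The same event |
| Double sums | Decomposition into single sums and two covariance estimates | The exact identity (13) |

The pointwise measurability and entropy assumptions of [1] are not used. Neither is the first-order expansion of $f$ in the covariate, nor the condition $n^{\vartheta-1}l_{1,n}\to\infty$.

**Selected vs. extreme numbers of neighbors.** Since (5) holds for all pairs at once, it gives the following form of Corollary 1 of [1]. The rate depends on the selected values instead of the endpoints of their ranges.

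**Corollary 1.** *Under the hypotheses of Theorem 1, let $(\hat k,\hat l)$ be any data-driven pair in $[k_{1,n},k_{2,n}]\times[l_{1,n},l_{2,n}]$. Almost surely, for all large $n$, inequality (5) holds on $S$ with $(k,l)=(\hat k,\hat l)$.*

**Explicit vs. implicit response condition.** The proof in [1] uses the claim that $g_l(y)$ lies between $\alpha l_{1,n}/n$ and $l_{2,n}/(\alpha n)$ with high probability, for a fixed $\alpha\in(0,1)$. We use Assumption 3 only to prove a statement of this kind, namely (10). If the claim is instead taken for granted, uniformly in $l$ and $y$ and with summable failure probability, then (6) follows directly from (8). Conversely, the claim already forces Assumption 3.

**Proposition 1.** *Let $l=\lceil n^{3/4}\rceil$ and $\alpha\in(0,1)$. If*
$$
\sup_{y\in S}\mathbb P\big(g_l(y)\notin[\alpha l/n,\ l/(\alpha n)]\big)\to0,
$$
*then Assumption 3 holds.*

**Proof of Proposition 1.** Put $u_n=l/n$. For large $n$ and each $y\in S$, some outcome in $E_n$ has $\alpha u_n\le g_l(y)\le u_n/\alpha$. By (9),
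$$
\mathbb P(|Y-y|\le u_n/\alpha)>u_n/4,\qquad \mathbb P(|Y-y|\le\alpha u_n/2)<4u_n.
$$
Since $u_n\to0$ and $u_{n+1}/u_n\to1$, monotonicity extends these bounds, with other constants, to all small radii. □

**Proposition 2.** *If either inequality of Assumption 3 is removed, then (6) can fail, even in probability. This can happen with all hypotheses of [1] satisfied, the growth condition being read as in Section 2.2.*

**Proof of Proposition 2.** Let $X$ be uniform on $\mathcal F=[0,1]$ with the usual distance, and let $x=0$. Take $K(u)=960u^2(1/2-u)^2$ on $[0,1/2]$, and let all four neighbor sequences equal $\lceil n^{3/4}\rceil$.

In both examples below, $f(y|z)=(1-|y|)_+$ for $z\le1/2$. Thus the regularity conditions of [1] hold with $b_1=b_2=1$. Since $\zeta(r)=r$, the small-ball and growth conditions hold too. The function classes of [1] depend continuously on their parameters, so they are pointwise measurable. Their subgraphs are defined by a bounded number of polynomial inequalities of bounded degree. Hence they are VC-subgraph classes and have finite uniform entropy integrals [16, Section 2.6]. The error predicted by (6) is $O(n^{-1/4}\sqrt{\log n})$.

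*Without the lower bound.* Let $f(y|z)=(1-|y|)_+$ for all $z$, and let $S=\{1\}$. Then $\mathbb P(|Y-1|\le r)=r^2/2$ for $r\le1$. On $E_n$, (9) shows that $g=g_l(1)$ lies between $\sqrt{l/(2n)}$ and $\sqrt{8l/n}$. We have $f(1|x)=0$ and $f_g(1)=g\int uK(u)\,du=g/4$. By (7) and Lemma 2,
$$
\tilde f_{k,l}(1|x)-f(1|x)=g/4+O(n^{-1/4}),
$$
which has exact order $n^{-1/8}$.

*Without the upper bound.* For $z>1/2$, let $f(y|z)=\frac14y^{-3/4}\mathbf 1\{0<y<1\}$, and let $S=\{0\}$. Then $\mathbb P(|Y|\le r)\ge r^{1/4}/2$ for $r\le1$. On $E_n$, (7) and (9) give $h_k\le2k/n$ and $g_l(0)\le(8l/n)^4\le C/n$. The expected number of observations in $[0,2k/n]\times[-C/n,C/n]$ is $O(n^{-1/4})$. So the numerator of (2) vanishes with probability tending to one. The denominator is nonzero on $E_n$ by Lemma 2, since $g_l(0)>0$ almost surely. Hence $\tilde f_{k,l}(0|x)\to0$ in probability, whereas $f(0|x)=1$. □

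## 5. Conclusions and Perspectives

Once the response condition is stated, the UNN rate of [1] follows from one estimate for rectangle counts and an integration by parts. Without that condition, (8) still bounds the error in terms of the observed response bandwidth, whenever this lies in $(0,1]$.

Independence is used only in the binomial bound, so a version of Lemma 1 for dependent data would extend the theorem to such data. Uniformity in the curve $x$ is a different problem, because the planar sample changes with $x$. It is not treated here or in [1].

## 6. Proofs of the Intermediate Results

**Proof of Lemma 1.** *One count.* Let $Z$ be binomial with mean $m>0$. For $\theta>0$ we have $\mathbb E\theta^Z\le e^{m(\theta-1)}$. Given $a>0$, take $\theta=a/\sqrt m$. Markov's inequality bounds $\mathbb P(Z\ge a^2)$ when $\theta>1$, and $\mathbb P(Z\le a^2)$ when $\theta<1$, by
$$
\exp\{m(\theta-1)-a^2\log\theta\}\le\exp\{-(a-\sqrt m)^2\},
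$$
where we used $\log\theta\ge1-1/\theta$. Consequently,
$$
\mathbb P\big(|\sqrt Z-\sqrt m|>t\big)\le2e^{-t^2}\qquad\text{for }t>0. \tag{12}
$$
This is also true when $m=0$.

*A finite grid.* On each axis, mark the quantiles of orders $1/n,\dots,(n-1)/n$ of the corresponding coordinate of $(D_1,Y_1)$. The marked points and the open gaps they leave partition the axis into at most $2n-1$ cells. Each gap has probability at most $1/n$, even if the law has atoms.

Call a union of consecutive cells, possibly empty, a grid interval. Each axis has at most $2n^2$ of these, so there are at most $4n^4$ grid rectangles. Let $E_n$ be the event that all of them satisfy $|\sqrt N-\sqrt\mu|\le t$, where $t=\sqrt{6\log n}$. By (12), $\mathbb P(E_n^c)\le8n^{-2}$.

*All rectangles.* Any interval lies between two grid intervals that differ by at most two gaps. Thus any rectangle $R$ lies between grid rectangles $R^-\subset R\subset R^+$ with $\mu(R^+)-\mu(R^-)\le4$. On $E_n$,
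$$
\sqrt{N(R)}\le\sqrt{N(R^+)}\le\sqrt{\mu(R^+)}+t\le\sqrt{\mu(R)}+2+t.
$$
The lower bound follows in the same way from $R^-$. Multiplying the resulting inequality by $\sqrt{N(R)}+\sqrt{\mu(R)}\le2\sqrt{\mu(R)}+\lambda$ gives the second part of (11). □

**Proof of Lemma 2.** Take $h_0\le\min(r_0,1)$ and $C_0\ge1$. For $s,t\in[0,1/2]$, let $R_{s,t}=[0,sh]\times[y-tg,y]$, and put
$$
A(s)=\frac{N([0,sh]\times\mathbb R)}v,\qquad B(s,t)=\frac{N(R_{s,t})}{vg},\qquad p(s)=\frac{\zeta(sh)}{\zeta(h)}\le1.
$$
By (3), the kernel sums are integrals of these counts:
$$
\begin{aligned}
m_j&:=\frac1v\sum_i\varphi_j\Big(\frac{D_i}h\Big)=\int A(s)\,\nu_j(ds),\\
T_j&:=\frac1{vg}\sum_i\varphi_j\Big(\frac{D_i}h\Big)K\Big(\frac{y-Y_i}g\Big)=\iint B(s,t)\,\nu_j(ds)\,\nu_0(dt).
\end{aligned}
$$
Expanding $W_{ij}$ in (2) gives $\hat f_{h,g}(y)=(m_2T_0-m_1T_1)/(m_0m_2-m_1^2)$. Hence
$$
\hat f_{h,g}(y)-f_g(y)=\frac{m_2\big(T_0-m_0f_g(y)\big)-m_1\big(T_1-m_1f_g(y)\big)}{m_0m_2-m_1^2}. \tag{13}
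$$

*The denominator.* By (11) and $v\ge C_0\lambda^2$,
$$
|A(s)-p(s)|\le3\lambda/\sqrt v\le3/\sqrt{C_0}. \tag{14}
$$
By dominated convergence, the deterministic quantity $\int p\,d\nu_j$ tends to $M_j$ as $h\to0$. Choosing $h_0$ small and $C_0$ large therefore makes each $m_j$ as close to $M_j$ as we wish. By (4), we can fix these constants so that the $m_j$ are bounded and $m_0m_2-m_1^2$ is bounded away from zero.

*The numerator.* Let $G(t)=\int_0^tf(y-gu|x)\,du$. Then $0\le G\le1+L$, and (3) gives $\int G\,d\nu_0=f_g(y)$. Conditioning on $X_1$ and using (1), we get, uniformly in $s$ and $t$,
$$
\mu(R_{s,t})=ng\,\mathbb E\left[\mathbf 1\{D_1\le sh\}\int_0^tf(y-gu|X_1)\,du\right]
=vg\,p(s)\big(G(t)+O(h^{b_1})\big).
$$
In particular $\mu(R_{s,t})\le Cvg$, so (11) yields $|B(s,t)-p(s)G(t)|\le C\varepsilon$. By (14) and $g\le1$, we may replace $p$ by $A$:
$$
|B(s,t)-A(s)G(t)|\le C\varepsilon.
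$$
Integrating $B-AG$ against the finite signed measure $\nu_j\otimes\nu_0$ gives $|T_j-m_jf_g(y)|\le C\varepsilon$. Substitution in (13) completes the proof. □
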